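\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\IS}{\mathrm{IS}}
\renewcommand{\P}{\mathrm{P}}

\begin{document}

\title{Exact ABC at Finite Simulation Cost\\ using Independent Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate Bayesian Computation (ABC) with a tolerance is biased and converges more slowly than ordinary Monte Carlo. The exact ABC method of Tran and Kohn removes the bias, but its expected number of simulations is infinite. We show that both problems can be avoided when the data consist of three blocks that are independent given the parameter. We assume that each block alone, varied under a known reference measure, gives the summary statistic a bounded density, and that the block densities are square integrable with logarithmic smoothness. In every dimension, the likelihood of the summary then has an unbiased estimator with finite variance and a finite expected number of simulations. With a suitable importance density, exact posterior expectations are estimated at the Monte Carlo rate. Given a smoothness bound and a positive lower bound on the likelihood, the estimator can be made non-negative. Given such bounds for a sum of four blocks, exact posterior draws need a finite expected number of simulations. Lower bounds show that three and four cannot be reduced. Cost is measured in simulator calls, not in arithmetic.

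\medskip\noindent\textbf{Keywords.} Approximate Bayesian Computation, Bernoulli factory, Debiasing, Matrix concentration, Perfect sampling
\end{abstract}

\section{Introduction}

The output of a likelihood-free Bayesian analysis is usually a set of posterior expectations
\begin{equation}\label{eq:target}
\E_\pi(\varphi)=\int_\Theta\varphi(\theta)\pi(\theta)\dd\theta,\qquad \pi(\theta)\propto p(\theta)p(s_\obs|\theta).
\end{equation}
Here $p(\theta)$ is the prior and $s_\obs\in\R^d$ is the observed value of a summary statistic $S$. The density $p(s|\theta)$ of $S$ is unavailable, but datasets can be simulated at any $\theta$. ABC replaces the likelihood by
\begin{equation}\label{eq:abc}
p_{\mathrm{ABC},\eps}(s_\obs|\theta)=\int K_\eps(s-s_\obs)p(s|\theta)\dd s,
\end{equation}
where we take $K_\eps$ to be the uniform density on the ball of radius $\eps$. With the best tolerance $\eps$, rejection ABC estimates \eqref{eq:target} from $N$ simulations with an error of order $N^{-2/(4+d)}$ \citep{Barber}. The Monte Carlo rate is $N^{-1/2}$.

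\citet{TK} remove the tolerance by randomizing over tolerances $\eps_k\downarrow0$ and sample sizes $n_k$. Their likelihood estimator is unbiased and has finite variance, which gives a central limit theorem in the number of importance samples. However, their condition on the random level $T$ forces $n_k\P(T\ge k)\to\infty$, so the expected number of simulations per importance sample is infinite. The estimator can also be negative, which excludes pseudo-marginal MCMC \citep{AR,JT}. \citet{BZ} combine a multilevel density estimator with a Bernoulli factory to simulate diffusions exactly, and their expected cost is also infinite.

This article asks when exact ABC is possible at finite expected cost. If only draws of $S$ are available, no degree of H\"older smoothness is enough. A simulator often supplies more than this, because the data split into independent blocks, such as groups of subjects or replicated experiments. We prove the following.
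\begin{enumerate}
\item With \emph{three} blocks, the likelihood has an unbiased estimator with finite variance and finite expected cost (Theorem~\ref{th:three}). The summary must respond to each block (Assumption~\ref{as:S}), but need not be additive or continuous. The block densities need only logarithmic smoothness in $L^2$, whatever the dimension (Assumption~\ref{as:f}). Under a moment condition on the importance density, \eqref{eq:target} is then estimated at the rate $N^{-1/2}$ (Theorem~\ref{th:IS}). If a smoothness bound and a positive lower bound on the likelihood are known, the estimator can be made non-negative.
\item If the summary is a sum of \emph{four} blocks and such bounds are known, an exact draw from $\pi$ has finite expected cost (Theorem~\ref{th:four}).
\item Neither number can be reduced (Theorem~\ref{th:sharp}). For sums of two blocks on the torus with $C^\alpha$ densities, an unbiased estimator with finite variance and finite expected cost exists if and only if $\alpha>d/4$. With three blocks and $\alpha<d/12$, exact draws cannot have finite expected cost.
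\end{enumerate}
Cost always means the number of simulator calls. Calculations with known objects, including $S$, are not counted.

The closest statistical work starts with \citet{Frees}, who found that the density of a function of several independent variables can be estimated at the parametric rate; see also \citet{SW} and \citet{GM}. These kernel estimators are biased, and making the bias negligible takes smoothness conditions that become stronger with the dimension. In ABC, \citet{PE} resample simulated data to save simulations at a positive tolerance. The threshold $d/4$ is the classical one for quadratic functionals \citep{BR,BM}.

Our approach treats the likelihood as a trilinear form in the three block densities. Inserting one simulated block turns the form into a bounded matrix. An average of $n$ such matrices has an error of order $n^{-1/2}$ in operator norm, and the resolution enters only through a logarithm. We replace each empirical distribution by the vector of least $L^2$ norm that fits it to this accuracy, and then remove the bias by randomization. The least-norm step is an operator-norm version of soft thresholding \citep{Donoho}. Matrix concentration is used in a similar way for arithmetic progressions by \citet{BG}.

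\section{Debiasing, concentration and Bernoulli factories}

An \emph{estimator} calls the simulator sequentially, may use auxiliary randomness, stops after $N$ calls and returns a number. Its cost is $\E N$. We use four known tools. The first is the single-term form of debiasing, which follows by conditioning on $J$.

\begin{proposition}[\citealp{McLeish,RG}]\label{pr:debias}
Let $\lambda=\sum_j\E W_j$, where $W_j$ has cost $n_j$. Let $J$ be an independent index with $\P(J=j)=\omega_j>0$. If $\sum_j\E W_j^2/\omega_j<\infty$, then $W_J/\omega_J$ has mean $\lambda$, second moment $\sum_j\E W_j^2/\omega_j$ and cost $\sum_j\omega_jn_j$.
\end{proposition}

\begin{proposition}[Theorem 1.3 of \citealp{Tropp}, applied to the self-adjoint dilation]\label{pr:matrix}
Let $\bar X$ be the average of $n$ independent copies of an $a\times b$ random matrix $X$ whose operator norm is at most $1$. Then
\[
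\P(\|\bar X-\E X\|>\tau)\le(a+b)e^{-n\tau^2/32}.
\]
\end{proposition}

A $q$-coin is a Bernoulli variable with mean $q$.

\begin{proposition}[Theorem 1 of \citealp{Huber}]\label{pr:huber}
Let $a>1$ and $0<\eta<1$ be known. There is an algorithm which, for every $q$ with $aq\le1-\eta$, produces an $aq$-coin from at most $9.5a/\eta$ independent $q$-coins on average.
\end{proposition}

The last tool is the reverse-time martingale method of \citet{LKPR}, which builds on \citet{NP}. The Appendix contains a proof of the version we need.

\begin{proposition}\label{pr:reverse}
Let $n$ run over $1,2,4,\dots$ and let $\mathcal G_1\supseteq\mathcal G_2\supseteq\mathcal G_4\supseteq\cdots$ be $\sigma$-fields. Let $I_n$ be a $\mathcal G_n$-measurable closed interval of length $|I_n|>0$, with bounded endpoints, computed from the first $n$ simulations. Let $I_n^*:=\E(I_n|\mathcal G_{2n})$, where the expectation acts on each endpoint. Suppose that $I_n^*$ can be computed from the first $2n$ simulations, that $I_{2n}\subseteq I_n^*$, that $I_1\subseteq[-b,b]$, and that both endpoints of $\E I_n$ tend to $\lambda$. Then $\lambda$ has an unbiased estimator with values $\pm b$ and cost at most $1+\sum_n n\,\E|I_n|/(2b)$.
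\end{proposition}

\section{Exact ABC with independent blocks}

\subsection{Estimating the likelihood from three blocks}\label{sec:three}

Fix $\theta$. A simulator call returns independent blocks $Y_1,Y_2,Y_3$. The block $Y_i$ has an unknown density $f_i$ with respect to a known $\sigma$-finite measure $\nu_i$, and norms of functions of $y_i$ are taken with respect to $\nu_i$. The summary $S(y_1,y_2,y_3)$ is a known measurable function. Put
\[
\Lambda_\eps(u_1,u_2,u_3):=\int K_\eps\big(S(y)-s_\obs\big)\prod_{i=1}^3u_i(y_i)\,\nu_i(\mathrm dy_i),
\]
so that \eqref{eq:abc} equals $\Lambda_\eps(f_1,f_2,f_3)$.

\begin{assumption}\label{as:S}
(a) There is a known $A$ such that
\[
\int K_\eps\big(S(y)-s_\obs\big)\,\nu_i(\mathrm dy_i)\le A
\]
for each $i$, all $\eps\le1$ and all values of the other two blocks.
(b) The limit $\Lambda(u_1,u_2,u_3):=\lim_{\eps\to0}\Lambda_\eps(u_1,u_2,u_3)$ exists for all $u_i\in L^1\cap L^2$.
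\end{assumption}

This assumption concerns the summary and not the simulator. Fixing one block and applying the Cauchy--Schwarz inequality in the other two gives
\begin{equation}\label{eq:122}
|\Lambda(u_1,u_2,u_3)|\le A\|u_i\|_1\|u_j\|_2\|u_k\|_2,\qquad\{i,j,k\}=\{1,2,3\}.
\end{equation}
The same bound holds for $\Lambda_\eps$, so it is enough to check (b) on dense sets. We work with the zero-tolerance likelihood $p(s_\obs|\theta):=\Lambda(f_1,f_2,f_3)$. It is the usual likelihood whenever the density of $S$ is continuous at $s_\obs$.

To measure smoothness, fix an integer $\kappa\ge1$ and put $D_l:=2^{\kappa l}$. For each block and each $l\ge1$, choose at most $D_l$ disjoint cells, each of finite measure at least $1/D_l$, such that each cell at level $l$ is a union of cells at level $l+1$. Let $\Pi_l$ be the orthogonal projection onto the span of their indicators, and let $\Pi_0:=0$. Dyadic subcubes of $[0,1]^\kappa$ are the basic example.

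\begin{assumption}\label{as:f}
There is a finite $R=R(\theta)\ge1$ such that $\|f_i-\Pi_lf_i\|_2\le R(l+1)^{-3}$ for $i=1,2,3$ and all $l\ge0$.
\end{assumption}

On a cube, H\"older or Sobolev smoothness of any positive order gives exponential decay in $l$, and so implies this assumption.

\begin{theorem}\label{th:three}
Suppose that Assumptions~\ref{as:S} and~\ref{as:f} hold.
\begin{enumerate}
\item[(i)] The estimator $\wh p(s_\obs|\theta)$ in \eqref{eq:estimator} below, which does not use $R$, satisfies
\[
\E\,\wh p(s_\obs|\theta)=p(s_\obs|\theta),\qquad \E\,\wh p(s_\obs|\theta)^2\le C\kappa^2A^2R^4,\qquad \E N\le11\kappa,
\]
where $C$ is an absolute constant. The distribution of $N$ depends only on $\kappa$.
\item[(ii)] If $R$ and a number $c$ with $0<c\le p(s_\obs|\theta)$ are known, then $p(s_\obs|\theta)$ has a non-negative unbiased estimator whose variance and cost are bounded in terms of $\kappa,A,R$ and $c$.
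\end{enumerate}
\end{theorem}

The construction starts by splitting the likelihood into levels. For $l\ge1$ let
\[
Q^-:=\Pi_{l-1},\qquad Q^0:=\Pi_l-\Pi_{l-1},\qquad Q^+:=I-\Pi_l.
\]
Call a triple $(Q_1,Q_2,Q_3)$ of these projections \emph{admissible} if it contains $Q^-$ at most once and $Q^+$ at most once. There are 13 admissible triples. Let $\lambda_l$ be the sum of $\Lambda(Q_1f_1,Q_2f_2,Q_3f_3)$ over them. In each term, at least two arguments are small and at least two lie in known finite-dimensional spaces.

For a trilinear form $T$ on Euclidean spaces $H_1,H_2,H_3$ and $u\in H_i$, let $|u|$ be the Euclidean norm. Let $\|u\|_{(i)}$ be the operator norm of the bilinear form obtained by placing $u$ in position $i$ of $T$.

\begin{lemma}\label{le:reduce}
Under Assumptions~\ref{as:S} and~\ref{as:f}, $p(s_\obs|\theta)=\sum_{l\ge1}\lambda_l$. For each admissible triple at level $l$ there are Euclidean spaces $H_i$ of dimension at most $D_l^2$, a trilinear form $T$ and bounded maps $y_i\mapsto X_i(y_i)\in H_i$, none depending on the $f_i$, such that $x_i:=\E X_i(Y_i)$ satisfies
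\[
\Lambda(Q_1f_1,Q_2f_2,Q_3f_3)=2A\,T(x_1,x_2,x_3),\qquad|x_i|\le\|Q_if_i\|_2.
\]
Almost surely, $\|X_i\|_{(i)}\le1$ for all $i$ and, after relabelling the blocks, $|X_2|,|X_3|\le D_l^{1/2}$.
\end{lemma}

Let $\bar X_i$ be the average of $X_i$ over $n$ simulations, and define
\begin{equation}\label{eq:shrink}
\wh x_i:=\arg\min\big\{|u|:\ \|u-\bar X_i\|_{(i)}\le\tau\big\},\qquad\tau:=(384\,n^{-1}\log D_l)^{1/2}.
\end{equation}
This is the projection of the origin onto a closed convex set, so it is unique. We abbreviate $T(x_1,x_2,x_3)$ to $T(x)$.

\begin{lemma}\label{le:shrink}
Let $\rho:=|x_1||x_2|+|x_1||x_3|+|x_2||x_3|$. Both $T(\wh x)$ and $T(\bar X)$ are bounded in absolute value by $2D_l$, and $\E T(\bar X)=T(x)$. With probability at least $1-10D_l^{-10}$,
\[
|T(\wh x)-T(x)|\le2\tau\rho,\qquad|T(\bar X)-T(x)|\le\tau\rho+3\tau^2D_l.
\]
\end{lemma}

Thus $T(\wh x)$ is accurate for small samples, while the unbiased $T(\bar X)$ becomes accurate once $n$ is a power of $D_l$. Only $O(\kappa l)$ doublings of $n$ separate the two regimes.

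For $0\le j<4\kappa l$, let $\zeta_{l,j}$ be the sum of $2A\,T(\wh x)$ over the admissible triples, computed from the first $2^j$ simulations. For $j=4\kappa l$, use $2A\,T(\bar X)$ instead. Note that $\zeta_{l,0}=0$, because $\wh x_i=0$ when $\tau\ge1$. Draw $(L,J)$ with probabilities $\omega_{l,j}\propto l^{-5/2}2^{-j}$, for $l\ge1$ and $1\le j\le4\kappa l$. Make $2^J$ simulator calls and return
\begin{equation}\label{eq:estimator}
\wh p(s_\obs|\theta):=\frac{\zeta_{L,J}-\zeta_{L,J-1}}{\omega_{L,J}}.
\end{equation}

\subsection{Importance sampling at the Monte Carlo rate}

Following \citet{TK}, we use the likelihood estimator in the $\IS^2$ scheme of \citet{IS2}. Let $g_\IS$ be a density that is positive wherever the prior is.

\begin{algorithm}\label{al:IS}
For $m=1,\dots,M$, independently:
\begin{itemize}
\item Draw $\theta_m\sim g_\IS$ and compute $\wh p(s_\obs|\theta_m)$ from \eqref{eq:estimator}.
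\item Set $w_m:=\wh p(s_\obs|\theta_m)p(\theta_m)/g_\IS(\theta_m)$.
\end{itemize}
Return $\wh\varphi_M:=\sum_m\varphi(\theta_m)w_m\big/\sum_mw_m$.
\end{algorithm}

\begin{theorem}\label{th:IS}
Suppose that Assumption~\ref{as:S} holds, that Assumption~\ref{as:f} holds for every $\theta$, that $p(s_\obs):=\int p(s_\obs|\theta)p(\theta)\dd\theta>0$, and that
\[
\int_\Theta\big(1+\varphi(\theta)^2\big)R(\theta)^4\frac{p(\theta)^2}{g_\IS(\theta)}\dd\theta<\infty.
\]
Let $N_M$ be the total number of simulator calls in Algorithm~\ref{al:IS}. As $M\to\infty$, almost surely $N_M/M\to\bar n\le11\kappa$ and $\wh\varphi_M\to\E_\pi(\varphi)$. Moreover,
\[
\sqrt{N_M}\big(\wh\varphi_M-\E_\pi(\varphi)\big)\stackrel{d}{\to}\mathcal N(0,\bar n\sigma_\varphi^2),\qquad
\sigma_\varphi^2:=\frac{\E\big[(\varphi(\theta_1)-\E_\pi(\varphi))^2w_1^2\big]}{p(s_\obs)^2}<\infty.
\]
\end{theorem}

\begin{remark}
The average weight is an unbiased estimator of the marginal likelihood $p(s_\obs)$ and converges at the same rate. No smoothness in $\theta$ is required.
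\end{remark}

\begin{remark}
The estimator in Theorem~\ref{th:three}(ii) can be used in the pseudo-marginal algorithm of \citet{AR}. The invariant distribution of the chain then has $\theta$-marginal exactly $\pi$. If $R$ and $c$ do not depend on $\theta$, the cost of an iteration is uniformly bounded.
\end{remark}

\subsection{Exact posterior draws from four blocks}

Rejection sampling needs a bounded likelihood estimator, which is a stronger requirement than finite variance. For additive summaries, one more block provides it.

Let a simulator call return independent $Y_1,\dots,Y_4\in\R^d$, and let $S=Y_1+\dots+Y_4$. Write $\phi_i(t):=\E\exp(2\pi\mathrm i\,t'Y_i)$ and
\[
\Omega_l:=\{t:\ 2^{l-1}-1\le|t|_\infty<2^l-1\},\qquad l\ge1.
\]
We also allow sums on the torus $\mathbb T^d=\R^d/\mathbb Z^d$. In that case $t\in\mathbb Z^d$ and integrals over $t$ are sums.

\begin{theorem}\label{th:four}
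Suppose that the prior can be sampled, and that there are known constants $R\ge1$ and $c>0$ such that, for all $\theta$, $i$ and $l$,
\begin{equation}\label{eq:fourier}
\|\phi_i\|_{L^2(\Omega_l)}\le Rl^{-3}\qquad\text{and}\qquad p(s_\obs|\theta)\ge c.
\end{equation}
Then there is an algorithm whose output has distribution exactly $\pi$ and whose cost is at most $Cd^5R^4/c^2$, where $C$ is an absolute constant.
\end{theorem}

\subsection{How many blocks are needed}

Let $S$ be the sum of $k$ independent blocks on $\mathbb T^d$, and let $s_\obs=0$. The likelihood is $\lambda(f):=(f_1*\dots*f_k)(0)$. For $\alpha\ge0$, let $\mathcal F_{k,\alpha}$ be the set of $k$-tuples of positive densities in the H\"older space $C^\alpha(\mathbb T^d)$. For integer $\alpha$, this means $\alpha$ times continuously differentiable.

\begin{theorem}\label{th:sharp}
\begin{enumerate}
\item[(i)] There is an estimator $Z$ with $\E_fZ=\lambda(f)$, $\E_fZ^2<\infty$ and $\E_fN<\infty$ for every $f\in\mathcal F_{k,\alpha}$ if and only if
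\[
k=2\text{ and }\alpha>d/4,\qquad\text{or}\qquad k\ge3\text{ and }\alpha>0.
\]
\item[(ii)] Let $k=3$ and $0<\alpha<d/12$. Give $\Theta=\{0,1\}$ the uniform prior. Consider the models in which the blocks are uniform at $\theta=0$ and have densities with $\|f_i-1\|_{C^\alpha}\le1/2$ at $\theta=1$. Any algorithm that returns an exact posterior draw in all these models has infinite cost at $f_1=f_2=f_3=1$.
\end{enumerate}
\end{theorem}

The case $k=1$ of (i) shows that the infinite cost in \citet{TK} is unavoidable when only the summary is simulated. With $k=4$, the models in (ii) satisfy \eqref{eq:fourier} for every $\alpha>0$.

\section{Examples}

\subsection{Sums of features}\label{sec:sums}

Let $S=\sum_{j=1}^kg(z_j)$, where the observations $z_j$ are independent given $\theta$. Divide them into three groups and let $Y_i$ be the sum over group $i$. With Lebesgue measure on $\R^d$, Assumption~\ref{as:S} holds with $A=1$ and $\Lambda(u_1,u_2,u_3)=(u_1*u_2*u_3)(s_\obs)$.

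As cells, take the dyadic cubes of side $2^{-l}$ in $[-2^l,2^l)^d$, so that we can set $\kappa=3d$. Assumption~\ref{as:f} holds if, for some $\alpha>0$,
\[
\|f_i(\cdot+h)-f_i\|_2=O(|h|^\alpha)\qquad\text{and}\qquad\int|y|^\alpha f_i(y)^2\dd y<\infty.
\]
The densities may therefore have jumps or be unbounded. With four groups, square integrability and the first of these conditions give the first bound in \eqref{eq:fourier} for some $R$.

Under a stronger condition, a simple estimator has finite expected arithmetic as well. Suppose that the $z_j$ are identically distributed and that $\phi(t):=\E\exp(2\pi\mathrm i\,t'g(z_1))$ satisfies $|\phi(t)|\le b(1+|t|)^{-\gamma}$, where $\gamma$ is known and $(k-1)\gamma>d$. Draw $t$ from the density $q(t)\propto(1+|t|)^{-(k+1)\gamma}$ and simulate $n=\lceil(1+|t|)^{2\gamma}\rceil$ datasets. Let $\wh\phi_j$ be the average of $\exp(2\pi\mathrm i\,t'g(z_j))$ over them. By independence and Fourier inversion,
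\[
\frac1{q(t)}\,\mathrm{Re}\Big(e^{-2\pi\mathrm i\,t's_\obs}\prod_{j=1}^k\wh\phi_j\Big)
\]
is unbiased for $p(s_\obs|\theta)$. Since $\E(|\wh\phi_j|^2\,|\,t)\le|\phi(t)|^2+1/n$, both its second moment and $\E n$ are bounded by multiples of $\int(1+|t|)^{-(k-1)\gamma}\dd t<\infty$. This covers the Gaussian example of \citet{TK} when its statistic is the mean of two or more normal observations.

\subsection{Nonlinear summaries}

Let each block lie in $[0,1]^\kappa$, with Lebesgue measure. Let $S$ be continuously differentiable on a neighbourhood of the product of the three cubes. Suppose that each $\partial S/\partial y_i$ has rank $d$ at every point of the level set $\{S=s_\obs\}$. An example is $S=H(Y_1+Y_2+Y_3)$, where the $Y_i$ are vectors of bounded sample moments and $H$ is a $C^1$ map with regular value $s_\obs$.

For each $i$, the level set is covered by finitely many boxes on which $S$ is an injective function of some $d$ coordinates of $y_i$, with Jacobian bounded away from zero. Changing variables on these boxes gives Assumption~\ref{as:S}(a). It also gives (b) for continuous $u_i$ that vanish near the boundary, and these are dense. Theorem~\ref{th:three} therefore applies to block densities of any positive smoothness.

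\section{Discussion}

Under Assumptions~\ref{as:S} and~\ref{as:f}, three independent blocks remove the tolerance from ABC at finite expected simulation cost. The dimension of the summary affects the constants, but not the rate or the order of smoothness required.

The results have limits. Theorems~\ref{th:three} and~\ref{th:four} use exact integration and optimization in spaces that grow quickly with the level, and we claim finite expected arithmetic only for the last estimator in Section~\ref{sec:sums}. Assumption~\ref{as:S} excludes summaries such as the sample median, which can coincide with a single observation. The error from using an insufficient summary remains. We do not know whether Theorem~\ref{th:four} extends to non-additive summaries, or the exact smoothness threshold for sampling with three blocks.

\section*{Appendix: Proofs}

The constant $C$ may change from line to line. It is absolute, except in the proof of Theorem~\ref{th:sharp}. The cost of a stopped sequence of independent repetitions is computed by Wald's identity.

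\begin{proof}[Proof of Proposition~\ref{pr:reverse}]
Put $\wt I_1:=I_1$. Let $\wt I_{2n}$ be the image of $I_{2n}$ under the increasing affine map that takes $I_n^*$ onto $\wt I_n$. Then $\wt I_{2n}\subseteq\wt I_n$. The endpoints of $\wt I_{2n}$ are convex combinations of those of $\wt I_n$ with $\mathcal G_{2n}$-measurable weights, so induction gives $\E(\wt I_n|\mathcal G_n)=I_n$. Hence the $\wt I_n$ shrink almost surely to a point of $[-b,b]$ with mean $\lambda$.

Draw $U$ uniformly on $[-b,b]$ and stop at the first $n$ with $U\notin\wt I_n$. Return $b$ if $U$ is to the left of $\wt I_n$, and $-b$ otherwise. The mean is $\lambda$. The step from $n$ to $2n$ simulations is made with probability $\E|I_n|/(2b)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:reduce}]
Write $f_i^l:=\Pi_lf_i$ and
\[
F_l:=\Lambda(f_1,f_2^l,f_3^l)+\Lambda(f_1^l,f_2,f_3^l)+\Lambda(f_1^l,f_2^l,f_3)-2\Lambda(f_1^l,f_2^l,f_3^l).
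\]
Expand in the projections at level $l$. Then $F_l$ is the sum over triples with at most one $Q^+$, and $F_{l-1}$ is the sum over triples with at least two $Q^-$. Thus $\lambda_l=F_l-F_{l-1}$. Also $F_0=0$. Since $\|f_i^l\|_1\le1$ and $f_i^l\to f_i$ in $L^2$, \eqref{eq:122} gives $F_l\to\Lambda(f_1,f_2,f_3)$.

Fix an admissible triple and relabel so that $Q_2,Q_3\ne Q^+$. Let $H_2,H_3$ be the ranges of $Q_2,Q_3$, which have dimension at most $D_l$. For $v\in H_2$ and $w\in H_3$, \eqref{eq:122} shows that $\Lambda(u,v,w)=\langle u,\psi_{v,w}\rangle$ for a function $\psi_{v,w}$ that is bilinear in $(v,w)$ and satisfies
\begin{equation}\label{eq:psi}
\|\psi_{v,w}\|_\infty\le A\|v\|_2\|w\|_2,\qquad
\|\psi_{v,w}\|_2\le A\min\big(\|v\|_1\|w\|_2,\ \|v\|_2\|w\|_1\big).
\end{equation}
Let $H_1\subset L^2\cap L^\infty$ be the span of the functions $Q_1\psi_{v,w}$. Its dimension is at most $D_l^2$. Define
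\[
T(u,v,w):=\frac{\langle u,Q_1\psi_{v,w}\rangle}{2A},\qquad X_i(y):=\sum_ae_{i,a}(y)\,e_{i,a},
\]
where $(e_{i,a})_a$ is an orthonormal basis of $H_i$. Then $x_i$ is the projection of $f_i$ onto $H_i$, which is a subspace of the range of $Q_i$. Therefore $|x_i|\le\|Q_if_i\|_2$ and
\[
2A\,T(x)=\langle f_1,Q_1\psi_{Q_2f_2,Q_3f_3}\rangle=\Lambda(Q_1f_1,Q_2f_2,Q_3f_3).
\]

Next, $2A\,T(X_1(y),v,w)=(Q_1\psi_{v,w})(y)$, and $Q_1$ has norm at most $2$ on $L^\infty$. The first bound in \eqref{eq:psi} gives $\|X_1\|_{(1)}\le1$.

For $i=2,3$, let $k_{l,y}:=\mathbf 1_B/\nu_i(B)$ if $y$ lies in a cell $B$ of level $l$, and $k_{l,y}:=0$ otherwise. Then $X_i(y)$ is either $k_{l-1,y}$ or $k_{l,y}-k_{l-1,y}$. So $\|X_i(y)\|_1\le2$, and the second bound in \eqref{eq:psi} gives $\|X_i\|_{(i)}\le1$. Finally, $|X_i(y)|=\|Q_ik_{l,y}\|_2\le D_l^{1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:shrink}]
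Write $D=D_l$ and $h_i:=\bar X_i-x_i$. Independence of the blocks gives $\E T(\bar X)=T(x)$, and $|T(\bar X)|\le\|\bar X_1\|_{(1)}|\bar X_2||\bar X_3|\le D$. If $\tau\ge1$, then $T(\wh x)=0$. Otherwise $\|\wh x_1\|_{(1)}\le2$ and $|\wh x_i|\le|\bar X_i|$, so $|T(\wh x)|\le2D$.

Consider the five inequalities
\[
\|h_i\|_{(i)}\le\tau\quad(i=1,2,3),\qquad|h_i|\le\tau D^{1/2}\quad(i=2,3).
\]
By Proposition~\ref{pr:matrix}, each fails with probability at most $2D^2\cdot D^{-12}$. Suppose that all five hold. Then $x_i$ is feasible in \eqref{eq:shrink}, so $|\wh x_i|\le|x_i|$ and $\|\wh x_i-x_i\|_{(i)}\le2\tau$. The first error bound follows from
\[
T(\wh x)-T(x)=T(\wh x_1-x_1,\wh x_2,\wh x_3)+T(x_1,\wh x_2-x_2,\wh x_3)+T(x_1,x_2,\wh x_3-x_3).
\]
In $T(\bar X)-T(x)$, the three terms linear in $h$ contribute at most $\tau\rho$. The rest is
\[
T(h_1,h_2,x_3)+T(h_1,x_2,h_3)+T(\bar X_1,h_2,h_3),
\]
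and each of these terms is at most $\tau^2D$ in absolute value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:three}]
(i) In an admissible triple, two of the norms $\|Q_if_i\|_2$ are at most $Rl^{-3}$ and the third is at most $R$. Hence $\rho\le3R^2l^{-3}$. When $j=4\kappa l$ we have $n=D_l^4$, so $\tau D_l\le Cl^{-3}$. Put $W_{l,j}:=\zeta_{l,j}-\zeta_{l,j-1}$. Applying Lemma~\ref{le:shrink} to its 26 terms gives
\begin{equation}\label{eq:W}
|W_{l,j}|\le B_l:=104AD_l,\qquad\P(|W_{l,j}|>b_{l,j})\le\delta_l:=260D_l^{-10},
\end{equation}
where $b_{l,j}:=C\kappa^{1/2}AR^2l^{-5/2}2^{-j/2}$. The sum over $j$ telescopes and the last estimator is unbiased, so $\sum_j\E W_{l,j}=\lambda_l$.

The normalizing sum $\sum_{l,j}l^{-5/2}2^{-j}$ lies between $1$ and $2$. Therefore
\[
\sum_{l,j}\frac{\E W_{l,j}^2}{\omega_{l,j}}\le\sum_{l,j}\frac{b_{l,j}^2+B_l^2\delta_l}{\omega_{l,j}}
\le CA^2\sum_l\big(\kappa^2R^4l^{-3/2}+l^{5/2}D_l^{-4}\big)\le C\kappa^2A^2R^4,
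\]
and $\sum_{l,j}\omega_{l,j}2^j\le4\kappa\sum_ll^{-3/2}\le11\kappa$. Now apply Proposition~\ref{pr:debias} and Lemma~\ref{le:reduce}.

(ii) Write $\lambda=p(s_\obs|\theta)$. All the constants in \eqref{eq:W} are now known, and so is
\[
b:=\sum_{l,j}(b_{l,j}+2B_l\delta_l)<\infty.
\]
We first construct a non-negative estimator of $\lambda+b$.

Let $q_{l,j}:=\E(W_{l,j}+b_{l,j})^-/B_l$. By \eqref{eq:W}, $q_{l,j}\le\delta_l<1/2$, and a $q_{l,j}$-coin can be made from $2^j$ simulations. Proposition~\ref{pr:huber} gives a $q_{l,j}/(2\delta_l)$-coin $\xi_{l,j}$ at cost at most $9.5\cdot2^j/\delta_l\le D_l^{14}$. The variables
\[
V_{l,j}:=(W_{l,j}+b_{l,j})^+,\qquad V'_{l,j}:=2B_l\delta_l(1-\xi_{l,j})
\]
are non-negative, and $\E V_{l,j}+\E V'_{l,j}=\E W_{l,j}+b_{l,j}+2B_l\delta_l$.

Apply Proposition~\ref{pr:debias} to all these variables. Give $V_{l,j}$ probability $\omega_{l,j}/2$, and share the remaining probability among the $V'_{l,j}$ in proportion to $D_l^{-15}$. The $V_{l,j}$ are controlled as in (i). Since $V'_{l,j}\le CAD_l^{-9}$, the $V'_{l,j}$ add at most a multiple of $\sum_llD_l^{-3}$ to the second moment and a multiple of $\sum_llD_l^{-1}$ to the cost. We obtain $Z\ge0$ with mean $\lambda+b$, bounded cost, and $\E Z^2\le v$ for a known $v$.

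It remains to subtract $b$. Put $z:=2v/c$ and $m:=\E\min(Z,z)$. Since $\E(Z-z)^+\le v/z=c/2$, we have $z\ge m\ge b+c/2$. One copy of $Z$ yields a $(1-m/z)$-coin, and
\[
\frac z{z-b}\Big(1-\frac mz\Big)=1-\frac{m-b}{z-b}\le1-\frac c{2z}.
\]
Proposition~\ref{pr:huber}, followed by taking the complement, gives an $(m-b)/(z-b)$-coin $\xi$ at bounded cost. The estimator $(z-b)\xi+(Z-z)^+$ is non-negative, has mean $\lambda$ and has a bounded second moment.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:IS}]
By Theorem~\ref{th:three}(i), the pairs $(w_m,\varphi(\theta_m)w_m)$ are independent and identically distributed, with finite second moments and mean $p(s_\obs)(1,\E_\pi(\varphi))$. The numbers of calls are also independent and identically distributed, with mean $\bar n\le11\kappa$. The strong law gives both almost sure limits. The last claim follows from the central limit theorem for $\sum_m(\varphi(\theta_m)-\E_\pi(\varphi))w_m$ and Slutsky's theorem.
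\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:four}]
Shift $Y_1$ so that $s_\obs=0$. By Fourier inversion, $\lambda:=p(s_\obs|\theta)=\sum_l\lambda_l$, where now $\lambda_l:=\mathrm{Re}\int_{\Omega_l}\phi_1\phi_2\phi_3\phi_4$. We construct a bounded estimator of each $\lambda_l$.

\emph{Step 1: norms.} Fix $l$ and put
\[
D:=4^{ld},\qquad r:=4ld,\qquad q:=2r/(r-2),\qquad\rho:=2Rl^{-3}.
\]
The measure of $\Omega_l$ is at most $D$. For quadruples $x$ of complex functions in $L^r(\Omega_l)$, define
\[
T(x):=\mathrm{Re}\int_{\Omega_l}x_1x_2x_3x_4,\qquad\|x\|^2:=\sum_i\|x_i\|_r^2,\qquad[x]:=\max_i\|x_i\|_q/\rho.
\]
As $2<q\le r$ and $l^3\le D$, we have $[x]\le D^2\|x\|$. As $|\phi_i|\le1$, we have $\|\phi_i\|_q\le(Rl^{-3})^{1-2/r}\le\rho$, so $[\phi]\le1$. On the convex set $\mathcal K:=\{y:[y]\le4\}$, H\"older's inequality with $2/r+2/q=1$ gives
\begin{equation}\label{eq:hess}
|T''(y)(h,h')|\le\mu\|h\|\|h'\|,\qquad\mu:=64\rho^2.
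\end{equation}
Write $\Delta_hG(x):=\frac12\{G(x+h)+G(x-h)\}-G(x)$. The uniform smoothness inequality for $L^r$ \citep{BCL} states that $\Delta_h\|\cdot\|^2\le(r-1)\|h\|^2$.

\emph{Step 2: extension.} We construct a function $F$ on the whole space with
\begin{equation}\label{eq:F}
F=T\text{ on }\mathcal K,\qquad|F(x)|\le\mu\|x\|^2,\qquad|\Delta_hF(x)|\le\mu r\|h\|^2,
\end{equation}
using the envelope argument of \citet{AM}. Let $T_y(x):=T(y)+T'(y)(x-y)$. For $y,z\in\mathcal K$, differentiate $T_\cdot(x)$ along the segment from $z$ to $y$. By \eqref{eq:hess},
\[
T_y(x)-T_z(x)\le\tfrac\mu2\|y-z\|\big(\|x-y\|+\|x-z\|\big)\le\mu\|x-y\|^2+\mu\|x-z\|^2.
\]
Consequently
\[
F^-(x):=\sup_{y\in\mathcal K}\{T_y(x)-\mu\|x-y\|^2\}\ \le\ F^+(x):=\inf_{y\in\mathcal K}\{T_y(x)+\mu\|x-y\|^2\}.
\]
Taking $y=x$ shows that both equal $T$ on $\mathcal K$. Taking $y=0$ shows that both are bounded in absolute value by $\mu\|x\|^2$. Uniform smoothness gives $\Delta_hF^-\ge-\mu r\|h\|^2$ and $\Delta_hF^+\le\mu r\|h\|^2$.

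Let $F$ be the supremum of all functions $G\le F^+$ that satisfy $\Delta_hG\ge-\mu r\|h\|^2$ for all $h$. This class contains $F^-$ and $F$ itself. For each fixed $h$, it also contains
\[
x\mapsto\tfrac12\{F(x+h)+F(x-h)\}-\mu r\|h\|^2.
\]
This function is therefore at most $F$, which proves \eqref{eq:F}. Local boundedness and the bound on second differences imply that $F$ is continuous.

\emph{Step 3: doubling the sample.} Let $\bar X_n$ be the quadruple of empirical characteristic functions on $\Omega_l$ from $n$ simulations. Then $\|\bar X_n\|^2\le4D^{2/r}=8$ and $|T(\bar X_n)|\le D$. Let $\mathcal G_n$ be generated by the unordered first $n$ values of each block, taken separately, and by all later simulations. A conditional expectation given $\mathcal G_{2n}$ is an average over permutations, so it can be computed.

Given $\mathcal G_{2n}$, the vector $h:=\bar X_n-\bar X_{2n}$ is symmetric and has independent components. Hence $\E(T(\bar X_n)|\mathcal G_{2n})=T(\bar X_{2n})$. The inequality of \citet{Hoeffding}, which also holds for sampling without replacement, gives $\E(|h_i(t)|^r|\mathcal G_{2n})\le(Cr/n)^{r/2}$ for each $t$. The same bound holds unconditionally for $\bar X_n-\phi$. Integrating over $t$ and using $r\ge4$, we obtain
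\begin{equation}\label{eq:mom}
\E(\|h\|^4|\mathcal G_{2n})\le Cr^2/n^2,\qquad\E\|\bar X_n-\phi\|^4\le Cr^2/n^2.
\end{equation}

Let $e_n:=|\E(F(\bar X_n)|\mathcal G_{2n})-F(\bar X_{2n})|$. Put $n_0:=D^{11}$ and $B:=C_0\mu r^2$, where $C_0$ is a large absolute constant. Symmetry of $h$, \eqref{eq:F} and \eqref{eq:mom} give $e_n\le B/n$. If $[\bar X_{2n}]\le3$, then $F=T$ at $\bar X_{2n}$, and also at $\bar X_n$ unless $[h]>1$. In that case, since $\mu\ge D^{-2}$,
\[
e_n\le(8\mu+D)\,\P([h]>1\,|\,\mathcal G_{2n})\le9\mu D^3\cdot Cr^2D^8/n^2\le Bn_0/n^2.
\]
With the convex function $\Phi(x):=([x]-2)^+$, the two bounds combine to give
\[
e_n\le\frac Bn\Big\{\min(1,n_0/n)+\mathbf 1_{n\ge n_0}\Phi(\bar X_{2n})\Big\}.
\]

\emph{Step 4: intervals.} As in \citet{NP}, we absorb these errors in a convex margin. Let
\[
a_n:=\sum_{m\in\{n,2n,4n,\dots\}}\frac Bm\Big\{\min(1,n_0/m)+\mathbf 1_{m\ge n_0}\Phi(\bar X_n)\Big\}
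\]
and $I_n:=[F(\bar X_n)-a_n,\,F(\bar X_n)+a_n]$. Jensen's inequality gives $\E(a_n|\mathcal G_{2n})\ge a_{2n}+e_n$, so $I_{2n}\subseteq I_n^*$. Since $\Phi(\bar X_1)\le3D^2$, we have $I_1\subseteq[-4B,4B]$. Since $\Phi(\bar X_n)\le[\bar X_n-\phi]^4$, \eqref{eq:mom} gives
\[
\E a_n\le\frac{2B}n\min(1,n_0/n)+\frac{2B}{n_0}\cdot\frac{Cr^2D^8}{n^2}.
\]
Summing over powers of two, $\sum_nn\,\E a_n\le CBld$. Also $\E F(\bar X_n)\to T(\phi)=\lambda_l$. Proposition~\ref{pr:reverse} now gives an unbiased estimator of $\lambda_l$ with cost at most $Cld$ and values $\pm b_l$, where $b_l:=4B$ is an absolute multiple of $d^2R^2l^{-4}$.

\emph{Step 5: rejection.} Let $b:=\sum_lb_l\le Cd^2R^2$, and choose the level $l$ with probability $b_l/b$ in Proposition~\ref{pr:debias}. The resulting estimator has values $\pm b$, mean $\lambda$ and cost at most $Cd$. Its sign gives a $\frac12(1-\lambda/b)$-coin. Apply Proposition~\ref{pr:huber} with $a=2$ and $\eta=c/b$, and take the complement. This gives a $\lambda/b$-coin at cost at most $Cdb/c$.

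Propose $\theta$ from the prior, accept it with this coin, and repeat until acceptance. As $b$ does not depend on $\theta$, the output has distribution $\pi$. The expected number of proposals is at most $b/c$, so the cost is at most $Cdb^2/c^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
\emph{(i) Sufficiency.} If $k\ge3$ and $\alpha>0$, merge blocks $3,\dots,k$ into their sum, whose density is in $C^\alpha$. Represent $S$ in $[-\frac12,\frac12)^d$. Theorem~\ref{th:three} applies with $A=1$ and $\kappa=d$.

Let $k=2$ and $\eta:=2\alpha-d/2>0$. Put $G_l(y):=\sum_{t\in\Omega_l}e^{2\pi\mathrm i\,t'y}$. From $n_l:=\lceil2^{l(2\alpha+d/2)}\rceil$ simulations, let $W_l$ be the average of $G_l(Y_1+Y_2)$ over all $n_l^2$ pairings of a first block with a second block. Then $\sum_l\E W_l=\lambda(f)$. Jackson's approximation theorem gives $\sum_{t\in\Omega_l}|\phi_i(t)|^2\le C2^{-2l\alpha}$, and the $f_i$ are bounded. The variance decomposition of a two-sample $U$-statistic therefore gives
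\[
\E W_l^2\le C\big(2^{-4l\alpha}+2^{-2l\alpha}/n_l+2^{ld}/n_l^2\big)\le C2^{-l\eta}/n_l.
\]
Apply Proposition~\ref{pr:debias} with $\omega_l\propto2^{-l\eta/2}/n_l$.

\emph{(i) Necessity.} Suppose that $Z$ exists. The map
\[
f\mapsto\E_fZ^2=\sup_n\E_f[\min(Z^2,n);N\le n]
\]
is finite and lower semicontinuous on $\mathcal F_{k,\alpha}$. This set is open in a closed affine subspace of $(C^\alpha)^k$. By Baire's theorem, $\E_gZ^2\le V$ for some $V$ and all $g$ in a ball of $\mathcal F_{k,\alpha}$. Let $f$ be its centre. We shrink the ball so that its densities are uniformly bounded away from zero.

Let $\P$ refer to $f$, and let $\P'$ refer to a random $g$ drawn from a finite subset of the ball. Let $H_n$ be the $L^2$ distance between the square roots of the densities, under $\P$ and $\P'$, of the run stopped after $\min(N,n)$ calls. Its square is at most the Kullback--Leibler divergence in either direction, and hence at most the $\chi^2$ divergence. By the Cauchy--Schwarz inequality, the two expectations of $Z\mathbf 1_{N\le n}$ differ by at most $2\sqrt VH_n$. Also $\P'(N>n)^{1/2}\le\P(N>n)^{1/2}+H_n$. Hence
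\begin{equation}\label{eq:gap}
|\E'\lambda(g)-\lambda(f)|\le\sqrt V\big\{3H_n+2\P(N>n)^{1/2}\big\}.
\end{equation}
We contradict this in each of the remaining cases.

\emph{Case $k=1$.} Take $g=f+ah^\alpha\psi(\cdot/h)$. Here $\psi$ is a smooth function supported near $0$ with $\psi(0)=1$ and $\int\psi=0$, and $a>0$ is small and fixed. The chain rule for Kullback--Leibler divergence gives $H_n^2\le Ch^{2\alpha+d}\,\E N$. Letting $n\to\infty$ in \eqref{eq:gap} gives $ah^\alpha\le Ch^{\alpha+d/2}$, which fails for small $h$.

\emph{Case $k\ge3$, $\alpha=0$.} Let $u_m(y)$ be the cosine of $2\pi m$ times the first coordinate of $y$. Take $g_i=f_i+au_m$, where $a>0$ is small and fixed, and $m$ is uniform on $\{M+1,\dots,2M\}$. By the Riemann--Lebesgue lemma, the left side of \eqref{eq:gap} tends to $2(a/2)^k$ as $M\to\infty$. The $\chi^2$ divergence for $n$ simulations is
\[
\frac1{M^2}\sum_{m,m'}\prod_i\Big(1+a^2\int\frac{u_mu_{m'}}{f_i}\Big)^n-1,
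\]
which tends to zero by the same lemma. Letting $M\to\infty$ and then $n\to\infty$ contradicts \eqref{eq:gap}.

\emph{Case $k=2$, $\alpha\le d/4$.} Divide the torus into $D=m^d$ equal cubes. Let $\psi\not\equiv0$ be smooth and supported inside the unit cube, with $\int\psi=0$. Let $\psi_j$ be $\psi(m\,\cdot)$ translated to cube $j$. Take independent uniform signs $\sigma_j$ and put
\[
a:=a_0D^{-1/4},\qquad u:=a\sum_j\sigma_j\psi_j,\qquad g_1:=f_1+u,\qquad g_2:=f_2+u(-\,\cdot).
\]
For a small fixed $a_0$, $g$ lies in the ball for all $m$. The left side of \eqref{eq:gap} is $a_0^2\|\psi\|_2^2D^{-1/2}$. Since $\E N<\infty$, we have $\P(N>D)=o(1/D)$. It is therefore enough to prove that $H_D^2=o(1/D)$.

Reveal the values $Y_1$ and $-Y_2$ of successive calls one at a time, so that $N':=2N$ values are revealed. Let $n_j(s)$ count those among the first $s$ that lie in cube $j$, and let $U_s:=\sum_jn_j(s)^2$. Under $\P'$ the signs remain independent given these values. Each value in cube $j$ changes the log odds of $\sigma_j$ by at most $Ca$, so the conditional mean $\bar\sigma_j$ satisfies $|\bar\sigma_j|\le Ca\,n_j(s)$.

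The predictive densities of the next value under $\P'$ and $\P$ differ by $a\sum_j\bar\sigma_j\psi_j$. Their Kullback--Leibler divergence is thus at most $Ca^4D^{-1}U_s\le CD^{-2}U_s$. By the chain rule,
\[
H_D^2\le CD^{-2}\sum_{s<2D}\E[U_s;N'>s].
\]
Under $\P$, the conditional mean of $U_{s+1}-U_s$ is at most $1+Cs/D\le C$ for $s<2D$. The event $\{N'>s\}$ is determined by the first $s$ values and the auxiliary randomness. As $U_s$ is increasing and $U_s\le s^2$, for any fixed $s_0$ and all $s<2D$,
\[
\E[U_s;N'>s]\le s_0^2\,\P(N'>s)+C\sum_{v\ge s_0}\P(N'>v).
\]
Therefore $\limsup_{D\to\infty}DH_D^2\le C\sum_{v\ge s_0}\P(N'>v)$. The right side tends to zero as $s_0\to\infty$, which completes the proof of (i).

\emph{(ii)} Let $\P$ refer to the uniform model and suppose that $\E N<\infty$. Choose $\gamma,\eta>0$ with $2\alpha+\eta<\gamma<d/6$. For large $m$, put $a:=m^{-\gamma}$ and $s:=m^{\gamma+\eta}$.

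Include each $t\in\{1,\dots,m\}^d$ in a random set $\mathcal T$ independently with probability $s/m^d$. Independently for each $t$, draw signs $(\sigma_{1t},\sigma_{2t},\sigma_{3t})$ uniformly among the triples with product $1$. Put
\[
g_i:=1+u_i,\qquad u_i(y):=a\sum_{t\in\mathcal T}\sigma_{it}\cos(2\pi t'y),\qquad\text{so that}\quad\lambda(g)=1+\tfrac14a^3|\mathcal T|.
\]

Let $G$ be the event that $s/2\le|\mathcal T|\le2s$ and $\|u_i\|_{C^\alpha}\le1/2$ for all $i$. Chernoff's bound controls $|\mathcal T|$. Hoeffding's inequality on a grid of polynomially many points then gives $\|u_i\|_\infty\le Ca(s\log m)^{1/2}$, except with probability $O(m^{-d})$. On that event, Bernstein's inequality for trigonometric polynomials gives $\|u_i\|_{C^\alpha}\le Cm^\alpha\|u_i\|_\infty\to0$. Hence $G$ has probability $1-O(m^{-d})$.

Let $\P'$ refer to $g$ drawn conditionally on $G$, and put $n:=\lfloor a^{-2}\rfloor$. For two independent draws $g,g'$ that satisfy $G$,
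\[
\prod_i\big(1+\langle u_i,u_i'\rangle\big)^n\le\exp\big(\tfrac32|\mathcal T\cap\mathcal T'|\big).
\]
The $\chi^2$ divergence for the first $n$ simulations at $\theta=1$ is therefore at most
\[
\big(1+O(m^{-d})\big)\big(1+e^{3/2}s^2m^{-2d}\big)^{m^d}-1\le Cs^2m^{-d}.
\]
Couple these simulations under $\P$ and $\P'$, and use the same values for all other randomness. The probabilities of returning $\theta=1$ then differ by at most
\[
Csm^{-d/2}+\P(N>n)\le C\big(sm^{-d/2}+a^2\big)=o(sa^3),
\]
because $3\gamma<d/2$ and $sa=m^\eta$. But the posterior probability of $\theta=1$ is $\lambda/(1+\lambda)$. Exactness requires the difference to be at least a positive multiple of $sa^3$, which is a contradiction.
\end{proof}

\end{document}
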